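\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Oo}{\mathsf{O}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\QF}{\mathsf{QF}}
\newcommand{\cl}[1]{[\![#1]\!]}
\newcommand{\TRUE}{\mathrm{TRUE}}
\newcommand{\ADQBF}{\mathrm{ADQBF}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\NEXP}{\mathbf{NEXPTIME}}
\newcommand{\SE}[1]{\Sigma^{\mathrm{E}}_{#1}}
\newcommand{\SP}[1]{\Sigma^{\mathrm{P}}_{#1}}
\newcommand{\N}{\mathfrak{N}}

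\title{On Alternating Henkin Quantifiers and a Hierarchy of Length $\omega^\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order logic with alternating Henkin quantifiers. These are prefixes that
quantify Skolem functions both existentially and universally, each function being applied to
one fixed tuple of variables. The shape of a formula is its tree of prefixes and connectives,
with the lengths of tuples and the quantifier-free parts left open.
First we classify all shapes by expressive power over structures with two distinct constants.
Each shape defines exactly one level of a strict hierarchy of length $\omega^\omega$, and this
level is computable in polynomial time. In arithmetic the levels are described by iterating the
Turing jump, the hyperjump and their $\Sigma^1_k$ analogues.
Second we determine the complexity of every shape over the Boolean domain, which covers every
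dependency pattern of alternating dependency quantified Boolean formulae. If the shape contains
a quantifier, its truth problem is complete for a level of the Boolean hierarchy over $\SP{k}$
or $\SE{k}$, or for $\PT^{\SE{k}}$.
\end{abstract}

\section{Introduction}

The partially ordered prefixes of Henkin \cite{Henkin} express exactly the $\Sigma^1_1$
properties, as shown by Enderton and Walkoe \cite{Enderton,Walkoe}. Nesting and negating such
prefixes does not lead beyond $\Delta^1_2$ \cite{Enderton}, whereas suitable ways of alternating
them yield all of second-order logic \cite{Harel,KM}. Hannula, Kontinen, L\"uck and Virtema
\cite{HKLV16} introduced a propositional formalism of the latter kind, the \emph{alternating
dependency quantified Boolean formulae} ($\ADQBF$), and found its complexity for each number of
quantifier blocks.

The number of blocks only describes the worst case. What a particular prefix can express
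depends on the arguments of its functions. For existential Skolem functions, Blass and Gurevich
\cite{BG} proved that a prefix is either first-order or defines an $\NP$-complete problem.
Sevenster \cite{Sevenster} extended this dichotomy to prefixes of independence-friendly logic,
and Barbero \cite{Barbero} partially classified the syntax trees of that logic. Gottlob
\cite{Gottlob} showed that nested and negated Henkin quantifiers capture $\mathbf{L}^{\NP}$ on
ordered finite structures.

We give a complete classification for Skolem functions of both kinds. It applies to every
prefix in which each function has one fixed tuple of variables as arguments, and to every
\emph{shape} built from such prefixes by nesting and Boolean connectives. Symbols stand for tuples
of any length, and structures have two distinct constants. Theorem~\ref{thm:main} assigns to each
shape an ordinal below $\omega^\omega$ and a level of a difference hierarchy. These two invariants
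decide whether one shape can express another. In particular, the classes defined by two shapes
are comparable unless one consists of the negations of the other. The separations need no
complexity-theoretic assumption.

The hierarchy is introduced in Section~\ref{sec:hier}. Section~\ref{sec:henkin} contains the main
step, a factorization of an arbitrary prefix into $\Sigma^1_k$ and $\Pi^1_k$ operators. An
alternation between two functions turns out to count only if the second is chosen while some
argument of the first is still unquantified. In Section~\ref{sec:bool} we derive the complexity
of every shape over the Boolean domain.

The classes $\SP{k}$ and $\SE{k}$ consist of the problems decided in polynomial resp.\
exponential ($2^{n^{O(1)}}$) time by alternating machines with $k$ blocks of moves, the first one
existential. Completeness refers to polynomial time many-one reductions. We use the axiom of
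choice throughout.

\section{Iterated second-order logic}\label{sec:hier}

Vocabularies consist of relation symbols and two constants $0,1$, which always denote distinct
elements. Formulae may have free individual variables, and classes of formulae are taken up to
logical equivalence. We write $\QF$ for the quantifier-free formulae, $\neg\Gamma$ for the
negations of the formulae in $\Gamma$, and $\overline Q$ for the dual of a quantifier $Q$.
Quantified relations are regarded as characteristic functions.

A class $\Gamma\supseteq\QF$ is \emph{tame} if it is closed under substitution of variables and
constants for free variables, and if $(\chi\wedge\phi)\vee(\neg\chi\wedge\psi)\in\Gamma$ whenever
$\chi\in\QF$ and $\phi,\psi\in\Gamma$.

\begin{definition}
Let $\E_0\Gamma:=\{\exists\bar x\,\psi\mid\psi\in\Gamma\}$. For $k\ge1$, a $\Sigma^1_k$ formula
consists of $k$ alternating blocks of function quantifiers, the first one existential, followed
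by a first-order formula. The class $\E_k\Gamma$ contains the formulae obtained from a
$\Sigma^1_k$ formula by substituting members of $\Gamma$ for free relation symbols that occur only
positively. Let $\A_k\Gamma:=\neg\E_k\neg\Gamma$. The operators $\E_k$ and $\A_k$ have
\emph{rank} $k$.
\end{definition}

The substituted formulae thus receive values of the quantified functions, but have no access to
the functions themselves.

\begin{lemma}\label{lem:op}
Let $\Gamma$ be tame.
\begin{enumerate}[(i)]
\item The class $\E_k\Gamma$ is tame and closed under $\E_k$. It contains $\Gamma$, and it contains
$\E_j\Gamma$ and $\A_j\Gamma$ for $j<k$.
\item For $k\geq1$, every formula in $\E_k\Gamma$ has the form
\begin{equation}\label{eq:nf}
Q_1G_1\dots Q_kG_k\;\overline{Q}_k\bar z\;\,
\theta\big(\bar z,G(\bar z_1),\dots,G(\bar z_q)\big)
\end{equation}
with $\theta\in\Gamma$. Here $Q_1=\exists$, the $Q_i$ alternate, $G=(G_1,\dots,G_k)$ consists of
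tuples of functions of a common arity, and each $\bar z_i$ consists of constants and variables
from $\bar z$.
\end{enumerate}
The dual statements hold for $\A_k$.
\end{lemma}
\begin{proof}
If $\psi$ occurs only positively in $\Phi(\psi)$, then
\[
\Phi(\psi)\equiv\exists X\big(\Phi(X)\wedge\forall\bar x\,(X\bar x\to\psi(\bar x))\big).
\]
For $k\ge1$ the $\Sigma^1_k$ formulae are closed under $\wedge$, $\vee$ and first-order
quantifiers, by transformations that preserve the polarity of atoms. This gives closure under
$\E_k$. The rest of (i) is immediate.

For (ii), apply the equivalence to all substituted formulae. By tameness the resulting
implications can be merged into one formula of $\Gamma$, using a universally quantified tuple
that selects among them. Treat this formula as an atom and Skolemize the first-order quantifiers
$Q_k$ into the last function block. Then name all terms by new variables in $\bar z$ and pad the
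arities. The matrix combines a single positive occurrence of a formula of $\Gamma$ with
quantifier-free formulae, so it lies in $\Gamma$.
\end{proof}

\begin{definition}
Let $\Sigma_0=\Pi_0:=\QF$, and let $\B_\beta$ denote the Boolean closure of $\Sigma_\beta$. Write
an ordinal $0<\alpha<\omega^\omega$ in its normal form $\omega^{k_1}+\dots+\omega^{k_r}$ with
$k_1\ge\dots\ge k_r$. Let $\ell(\alpha):=k_r$, and let $\alpha^-$ be the sum of the first $r-1$
terms. Define
\[
\Sigma_\alpha:=\E_{\ell(\alpha)}\B_{\alpha^-},\qquad \Pi_\alpha:=\neg\Sigma_\alpha .
\]
\end{definition}

For finite $n$, $\Sigma_n$ is the usual first-order prefix class, and $\Sigma_{\omega^k}$ is
$\Sigma^1_k$ for $k\geq1$. For $\alpha>0$ the class $\Sigma_\alpha$ is closed under $\wedge$ and
$\vee$, under $\E_j$ for $j\le\ell(\alpha)$, and under $\A_j$ for $j<\ell(\alpha)$. The next lemma
shows that operators absorb each other according to the laws of ordinal addition.

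\begin{lemma}\label{lem:add}
If $\beta<\alpha$, then $\B_\beta\subseteq\Sigma_\alpha\cap\Pi_\alpha$. Moreover
$\E_k\B_\beta=\Sigma_{\beta+\omega^k}$ for all $\beta$ and $k$.
\end{lemma}
\begin{proof}
Let $\gamma=0$ or $\ell(\gamma)\ge k$, and let
$\Delta:=\Sigma_{\gamma+\omega^k}\cap\Pi_{\gamma+\omega^k}$. This class contains $\B_\gamma$ and is
closed under Boolean operations and under $\E_j$ for $j<k$. By induction on the number of terms
of $\delta$,
\begin{equation}\label{eq:abs}
\B_{\gamma+\delta}\subseteq\Delta\qquad\text{for all }\delta<\omega^k .
\end{equation}
For the first claim, let $\gamma$ be the longest common initial part of the normal forms of
$\alpha$ and $\beta$, and let $\omega^k$ be the next term of $\alpha$. Then \eqref{eq:abs} applies
to $\beta$, and appending the remaining terms of $\alpha$ only enlarges $\Delta$. For the second
claim, split $\beta=\gamma+\delta$ as above. Then $\beta+\omega^k=\gamma+\omega^k$ and
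$\B_\gamma\subseteq\B_\beta\subseteq\E_k\B_\gamma$. Now apply $\E_k$.
\end{proof}

\begin{definition}
Let $s=s_0\dots s_n$, with $n\ge1$, be a word in which $0$ and $1$ alternate. Formulae
$\psi_1,\dots,\psi_n$ determine an \emph{index}, namely the largest $i\ge0$ such that
$\psi_1,\dots,\psi_i$ all hold. The class $\D_s(\Gamma)$ consists of the formulae with truth value
$s_i$, where $i$ is the index of some $\psi_1,\dots,\psi_n\in\Gamma$.

A \emph{degree} is either $0$ or a pair $(\alpha,s)$ with $0<\alpha<\omega^\omega$. Its ordinal
is $0$ resp.\ $\alpha$. Let $\D(0):=\QF$ and $\D(\alpha,s):=\D_s(\Sigma_\alpha)$. The degree $0$
is the least one, and $(\alpha,s)\preceq(\alpha',s')$ if $\alpha<\alpha'$, or if $\alpha=\alpha'$
and $s$ is a factor of $s'$. The \emph{dual} of a degree is obtained by complementing its word.
\end{definition}

The words $01$, $10$, $010$ and $101$ give $\Sigma_\alpha$, $\Pi_\alpha$,
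$\Sigma_\alpha\wedge\Pi_\alpha$ and $\Sigma_\alpha\vee\Pi_\alpha$. In general we obtain the levels
of the difference, or Boolean, hierarchy. Dual degrees correspond to negation. If dual degrees
are identified, then $\preceq$ is a well-order of type $\omega\cdot\omega^\omega=\omega^\omega$.

We next show that connectives and operators do not lead out of the hierarchy. Part (ii) is the
familiar counting of mind changes (see \cite{KSW}, and \cite{Selivanov} for related
classifications of Boolean terms). The rules for $\vee$ and $\A_k$ follow by duality.

\begin{lemma}\label{lem:calc}
Let $(\alpha,s)$ be a degree and $l:=\ell(\alpha)$.
\begin{enumerate}[(i)]
\item If the ordinal of $d$ is smaller than $\alpha$, then $\D(\alpha,s)\wedge\D(d)=\D(\alpha,s)$.
\item Let $s$ and $s'$ contain $u$ resp.\ $u'$ ones. Let $t$ be the alternating word with
$u+u'-1$ ones whose first (last) letter is the conjunction of the first (last) letters of $s$ and
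$s'$. Then $\D(\alpha,s)\wedge\D(\alpha,s')=\D(\alpha,t)$.
\item We have $\E_k\D(\alpha,s)=\D(\alpha,s)$ if $s=01$ and $k\le l$, if $s=10$ and $k<l$, or if
$s=101$ and $k=0<l$. In all other cases $\E_k\D(\alpha,s)=\Sigma_{\alpha+\omega^k}$. Also
$\E_k\D(0)=\Sigma_{\omega^k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The class $\Sigma_\alpha$, and hence $\D(\alpha,s)$, is closed under case distinctions on
conditions from $\Sigma_\alpha\cap\Pi_\alpha\supseteq\D(d)$. All classes involved contain the
constant formulae.

(ii) Colour a pair $(i,j)$ of indices by $s_i\wedge s'_j$, and consider increasing chains from
$(0,0)$ to the largest pair. Between two runs of the colour $1$, some coordinate moves to a later
$1$ of its word. Hence there are at most $u+u'-1$ such runs. The bound is attained by moving to
the first $1$ of both words and then advancing one coordinate at a time. Thus $t$ is the longest
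alternating sequence of colours along a chain.

Let $\mu(i,j)$ be the largest number of colour changes on a chain from $(0,0)$ to $(i,j)$. The
colour of $(i,j)$ is $t_{\mu(i,j)}$. Since $\mu$ is monotone, each condition $\mu(i,j)\ge r$ is a
positive Boolean combination of $\Sigma_\alpha$ formulae. This proves $\subseteq$. Conversely, fix
a chain $(i_r,j_r)_r$ with colours $t$. If $r$ is an index of $\Sigma_\alpha$ formulae, then so are
$i_r$ and $j_r$, again by monotonicity. This proves $\supseteq$.

(iii) The three listed cases follow from the closure properties of $\Sigma_\alpha$ and
$\Pi_\alpha$, as $\exists$ distributes over $\vee$. In the other cases let $\Gamma:=\D(\alpha,s)$.
Lemma~\ref{lem:add} gives $\E_k\Gamma\subseteq\Sigma_{\alpha+\omega^k}$, and we prove the converse.

If $k>l$, then $(\alpha+\omega^k)^-<\alpha$, so $\Gamma$ contains $\B_{(\alpha+\omega^k)^-}$ and we
are done. It remains to treat $k\le l$, where either $|s|\ge3$, or $s=10$ and $k=l$. Then
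$\E_k\Gamma$ contains $\Pi_\alpha$ and $\Sigma_\alpha$; for $s=10$ this follows from
$\B_{\alpha^-}\subseteq\Gamma$. If $k\ge1$, closure under $\E_k$ yields
$\E_k\B_\alpha\subseteq\E_k\Gamma$.

Let $k=0$. Every formula of $\Sigma_{\alpha+1}$ has the form $\exists\bar x(\phi\wedge\psi)$ with
$\phi\in\Sigma_\alpha$ and $\psi\in\Pi_\alpha$: take a disjunctive normal form and quantify the
number of the disjunct. This suffices if $010$ is a factor of $s$. Otherwise $s\in\{10,101\}$ and
$l=0$. Then $\phi\in\E_0\B_{\alpha^-}\subseteq\E_0\Pi_\alpha$, so the whole formula is in
$\E_0\Pi_\alpha\subseteq\E_0\Gamma$.
\end{proof}

Strictness follows from standard facts on the relativized arithmetical and analytical
hierarchies \cite{Rogers}. For $J\subseteq\mathbb N$, let $C_0(J):=\Sigma^0_1(J)$ and
$C_k(J):=\Sigma^1_k(J)$ for $k\geq1$. Each of these classes has a universal relation, and hence a
many-one complete set. Each is closed under $\wedge$, $\vee$, bounded quantifiers and recursive
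substitutions. Let $J_0:=\emptyset$, and let $J_\alpha$ be complete for
$C_{\ell(\alpha)}(J_{\alpha^-})$. Thus a term $1$ of $\alpha$ stands for a Turing jump and a term
$\omega$ for a hyperjump. Let $\N$ be the natural numbers with all recursive relations.

\begin{proposition}\label{prop:strict}
For $\alpha>0$, the class $\Sigma_\alpha$ defines in $\N$ exactly the relations in
$C_{\ell(\alpha)}(J_{\alpha^-})$. If $d\preceq d'$, then $\D(d)\subseteq\D(d')$. Otherwise $\D(d)$
defines a relation in $\N$ that $\D(d')$ does not define.
\end{proposition}
\begin{proof}
Let $\beta:=\alpha^-$. By induction, $\B_\beta$ defines $J_\beta$, and all relations it defines are
recursive in $J_\beta$. This gives the first claim if $\ell(\alpha)\ge1$. If $\ell(\alpha)=0$,
note in addition that an oracle computation is witnessed by finite sets $F\subseteq J_\beta$ and
$F'\subseteq\mathbb N\setminus J_\beta$. Both conditions are $\B_\beta$-definable by closure under
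bounded quantifiers.

The inclusions follow from Lemma~\ref{lem:add} and from padding $\psi_1,\dots,\psi_n$ with true
formulae in front and false formulae at the end. Using $n$ copies of a universal relation, we
obtain a $\D(\alpha,s)$-definable relation $V(e,x)$ whose sections are all $\D(\alpha,s)$-definable
subsets of $\mathbb N$. The set $\{x\mid\neg V(x,x)\}$ is then definable in the dual class but not
in $\D(\alpha,s)$. If $d\not\preceq d'$ and $d'\neq0$, then the dual of $d'$ lies below $d$, which
gives the separation. For $d'=0$, use $J_1$ or its complement.
\end{proof}

\section{Alternating Henkin quantifiers}\label{sec:henkin}

\subsection{Basic notions}

\begin{definition}
A \emph{prefix}, or \emph{alternating Henkin quantifier}, is a nonempty sequence
$P=Q_1v_1(D_1)\dots Q_mv_m(D_m)$ with $Q_i\in\{\exists,\forall\}$ and distinct symbols $v_i$. The
symbol $v_i$ is a \emph{variable} if the list $D_i$ is empty and a \emph{function} otherwise. Each
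$D_i$ lists distinct variables of $P$, which may be quantified anywhere in $P$. For a formula
$\psi(v_1,\dots,v_m)$ in which the $v_i$ are individual variables, let
\[
P\psi:=Q_1v_1\dots Q_mv_m\;\psi\big(v_1(D_1),\dots,v_m(D_m)\big).
\]
A \emph{widening} of $P$ replaces each symbol by a nonempty tuple of \emph{components} with the
same quantifier. Each component of a function takes all components of its arguments. Let
$P[\Gamma]$ be the class of all $P'\psi$, where $P'$ is a widening of $P$ and $\psi\in\Gamma$.
\end{definition}

\begin{example}
The Henkin quantifier is $H:=\exists f(x)\exists g(y)\forall x\forall y$. More generally, the
\emph{ordinary} partially ordered prefixes are those of the form
$\exists f_1(D_1)\dots\exists f_n(D_n)\forall\bar x$. An $\ADQBF$ instance with Skolem variables
$q_i$ and constraints $C_i\subseteq\bar p$ is a formula
$Q_1q_1(C_1)\dots Q_nq_n(C_n)\forall\bar p\;\theta$ over the domain $\{0,1\}$. Here $\forall$
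replaces the quantifier $\mathsf U$ of \cite{HKLV16}.
\end{example}

\begin{definition}
\emph{Shapes} are given by $\sigma::=\Box\mid\sigma\wedge\sigma\mid\sigma\vee\sigma\mid P\sigma$,
where $P$ is a prefix. The class of formulae of shape $\sigma$ is defined by
\[
\cl{\Box}:=\QF,\quad\cl{\sigma\wedge\tau}:=\cl\sigma\wedge\cl\tau,\quad
\cl{\sigma\vee\tau}:=\cl\sigma\vee\cl\tau,\quad\cl{P\sigma}:=P\big[\cl\sigma\big].
\]
\end{definition}

If $\overline P$ is obtained by dualizing all quantifiers of $P$, then
$\neg P\psi\equiv\overline P\neg\psi$. Hence every formula of first-order logic with alternating
Henkin quantifiers has a shape once it is in negation normal form.

A \emph{block} of $P$ is a maximal run of equal quantifiers. We number the blocks from left to
right. The order within a block is immaterial. The prefix is \emph{normal} if the arguments of
each function in block $i$ lie in blocks $\ge i+2$. The two rules in the next proof are the usual
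argument elision and quantifier swap (cf.\ \cite{HKLV16,HKLV21}).

\begin{lemma}\label{lem:normal}
From $P$ one can compute in polynomial time a normal prefix $P^*$ such that
$P[\Gamma]=P^*[\Gamma]$ for all $\Gamma$.
\end{lemma}
\begin{proof}
Let $x$ be an argument of $f$. If $x$ lies in the block of $f$ or in an earlier one, then $x$ may
be taken as fixed when $f$ is chosen, and we delete it from the arguments of $f$. If $x$ lies in
the next block, make $f$ and $x$ adjacent. Since $f$ is applied to only one tuple, we may use the
equivalence $\exists f\forall x\,\Phi(f(x,\cdot))\equiv\forall x\exists f'\,\Phi(f'(\cdot))$ or its
dual. Both rules are valid for all widenings, and each step removes an argument.
\end{proof}

\begin{definition}
Let $P$ be normal. A block is \emph{active} if it contains a function. For an active block $i$,
let $e(i)$ be the last block containing an argument of a function of block $i$. For active blocks
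$i,j$ we draw an arc $i\to j$ if $i<j<e(i)$.

Let $r_1<\dots<r_t$ be the \emph{roots}, that is, the active blocks without incoming arcs. Let
$k_a$ be the largest number of runs of equal quantifiers along a path starting at $r_a$. Let
$\Oo_a$ be $\E_{k_a}$ if block $r_a$ is existential and $\A_{k_a}$ otherwise. The composite
operator $\Op(P)$ consists of one factor $\E_0$ or $\A_0$ for each of the blocks $1,\dots,r_1$,
according to its quantifier, followed by $\Oo_1\cdots\Oo_t$. If $t=0$, it has one factor of rank
$0$ for every block.
\end{definition}

Since $r_a$ is a root, $e(i)\le r_a$ for all active $i<r_a$. Hence the blocks reachable from $r_a$
are exactly the active blocks $j$ with $r_a\le j<r_{a+1}$, where $r_{t+1}:=\infty$. We call them
the \emph{segment} of $r_a$.

\begin{example}\label{ex:two}
The prefix $\exists f(x)\,\forall a\,\exists u\,\forall g(y)\,\exists v\,\forall x\forall y$ is
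normal and has the arc $1\to4$. Its operator is $\E_0\E_2$. Now let $v$ depend on $x$.
Normalization gives $\exists f(x)\,\forall a\,\exists u\,\forall g(y)\forall x\,\exists v\,\forall y$.
Both $f$ and $g$ are still functions, but the arc has disappeared, and the operator is
$\E_0\E_1\A_1$.
\end{example}

\subsection{Factorization of prefixes}

In this subsection $P$ is normal and $\Gamma$ is tame. We prove that $P[\Gamma]=\Op(P)\Gamma$. We
argue in terms of the evaluation game, in which each symbol is interpreted by its \emph{owner},
$\exists$ or $\forall$. The upper bound rests on the observation that the functions may be chosen
in any order that respects the arcs.

\begin{lemma}\label{lem:upper}
$P[\Gamma]\subseteq\Op(P)\Gamma$.
\end{lemma}
\begin{proof}
Widening changes neither blocks nor arcs, so consider $P\psi$ with $\psi\in\Gamma$. In each block
put the variables before the functions. For an active block $j$, let $\Psi_j$ be the subformula
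that begins with the functions of block $j$. Let $h_j$ list the variables of the blocks $\le j$
and the values of the functions of all blocks $i$ with $e(i)\le j$. The truth of $\Psi_j$ depends
only on $h_j$, on the functions of the blocks $i$ with $i\to j$, and on the free variables of
$P\psi$, which we suppress. Note that $h_i$ is a subtuple of $h_j$ for $i<j$.

In particular $\Psi_{r_a}$ is a formula in the individual variables $h_{r_a}$. Put
$\Psi_{r_{t+1}}:=\psi$. The quantifiers in front of $\Psi_{r_1}$ account for the factors of rank
$0$. So it suffices to obtain $\Psi_{r_a}$ from $\Psi_{r_{a+1}}$ by the operator $\Oo_a$.

For each function $g(\bar x)$ in a block $j$ of the segment of $r_a$, introduce a function
$S_g(h_j,\bar x)$. Call the tuple $S_j$ of these functions the \emph{plan} for block $j$. In
$\Psi_{r_a}$, delete the function quantifiers of the segment and replace each term $g(\bar x)$ by
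$S_g(h_j,\bar x)$, doing the same recursively inside $h_j$. The result $W$ is first-order over one
positive occurrence of $\Psi_{r_{a+1}}$.

Let $\lambda(j)$ be the largest number of runs along a path from $r_a$ to $j$. Then
$\lambda(j)\le k_a$, the parity of $\lambda(j)$ determines the quantifier of block $j$, and
$i\to j$ implies $\lambda(i)\le\lambda(j)$. Quantify the plans in front of $W$, each with the
quantifier of its block, ordered by $\lambda(j)$ and then by $j$. The resulting formula $\Psi'$ has
the form required by $\Oo_a$, and $S_i$ precedes $S_j$ whenever $i\to j$.

We claim that $\Psi'\equiv\Psi_{r_a}$. Suppose that $\Psi_{r_a}$ is true. When $\exists$ has to
choose a plan $S_j$, all $S_i$ with $i\to j$ are known. For each value of $h_j$, she considers
$\Psi_j$ with the functions of these blocks interpreted as $S_i(h_i,\cdot)$. If it is true, she
lets $S_j(h_j,\cdot)$ be a tuple of witnessing functions. Once all plans are fixed, each play of
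$W$ yields a play of $\Psi_{r_a}$ in which block $j$ receives the functions $S_j(h_j,\cdot)$. In
that play $\exists$ can keep the remaining formula true. Moves of $\forall$ preserve truth, her
functions preserve it by the choice of her plans, and she picks her variables accordingly. Hence
$\Psi'$ is true. If $\Psi_{r_a}$ is false, the same argument applies to $\forall$.
\end{proof}

For the lower bound we want to use one symbol for several purposes. This requires a way of
forcing a function to ignore some of its arguments. A \emph{refinement} of $P$ is obtained from a
widening by deleting any number of arguments, separately for each component. In particular, a
refinement may have variables in any block that are arguments of no function. We call such
variables \emph{idle}.

We describe matrices by rules of the game. To \emph{prescribe} values to some variables means
that, if not all of them take these values, the owner of the leftmost offending variable loses.
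Prescribed values will depend only on variables chosen before, so we may assume that both players
obey. All rules below are quantifier-free case distinctions and thus do not lead out of $\Gamma$.

\begin{lemma}\label{lem:forget}
If $P'$ is a refinement of $P$ and $\psi\in\Gamma$, then $P'\psi\in P[\Gamma]$.
\end{lemma}
\begin{proof}
Call a function of $P$ \emph{full} if none of its components has lost an argument in $P'$. Let $f$
be the leftmost function that is not full. It suffices to construct an equivalent formula, again
with a refinement of $P$ and a matrix in $\Gamma$, in which $f$ and all functions to its left are
full. By duality assume that $f$ is existential.

Let $f$ lie in block $b$. Let $c\ge b+2$ be the first block that contains an argument of $f$, and
let $x$ be such an argument. Let $\bar u$ list all components of the arguments of $f$. The
components of $f$ are $f_1,\dots,f_p$, and $f_o$ takes a subtuple $\bar u|_o$ of $\bar u$. We
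extend the prefix as follows.
\begin{itemize}
\item Add a component $d$ to $x$, and give every $f_o$ the arguments $(\bar u,d)$.
\item Add variables $\bar y=(\bar o,\bar a_0,\bar a_1,w)$ to the universal block $b+1$, as
components of any of its symbols. Here $\bar o$ codes a number $o$ in binary, and $\bar a_0$ and
$\bar a_1$ have the length of $\bar u$.
\item If block $c$ is universal, add a variable $d'$ to the existential block $c-1$ in the same
way. Otherwise let $d'$ be $d$, placed first in its block.
\end{itemize}
The functions to the left of $f$ receive the new components as arguments where this is needed to
keep them full. Those to the right do not. The function $f$ is now full, since it has no arguments
in the blocks $b+1,\dots,c-1$.

Call $\bar y$ a \emph{challenge} if $1\le o\le p$ and $\bar a_0|_o=\bar a_1|_o$. The new matrix has
three cases.
\begin{enumerate}
\item If $\bar y=\bar 0$, then $d'=0$ and $d=0$ are prescribed, and $\psi$ decides the game.
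\item If $\bar y$ is a challenge, then $\exists$ loses unless $d'\in\{0,1\}$. Next, $d=d'$ and
$\bar u=\bar a_{d'}$ are prescribed. Finally $\exists$ wins iff either $d'=0$ and
$f_o(\bar u,d)\ne w$, or $d'=1$ and $f_o(\bar u,d)=w$.
\item Otherwise $\forall$ loses.
\end{enumerate}
Say that $f$ is \emph{coherent} if $f_o(\bar a_0,0)=f_o(\bar a_1,1)$ whenever
$\bar a_0|_o=\bar a_1|_o$. If $f$ is not coherent, $\forall$ wins by challenging a violation with
$w:=f_o(\bar a_0,0)$. If $f$ is coherent, $\exists$ defeats every challenge by playing $d'=1$
exactly when the common value is $w$. So we may assume that $f$ is coherent and that all new
variables are $0$. The restrictions of coherent functions to $d=0$ are exactly the functions for
which each $f_o$ depends only on $\bar u|_o$. The functions to the left of $f$ are consulted only
in case 1, where their new arguments are $0$. What remains is the game of $P'\psi$.
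\end{proof}

\begin{lemma}\label{lem:lower}
$\Op(P)\Gamma\subseteq P[\Gamma]$.
\end{lemma}
\begin{proof}
We show by downward induction on $a$ that every formula in $\Oo_a\cdots\Oo_t\Gamma$ is equivalent
to some $P'\psi$, where $\psi\in\Gamma$ and $P'$ is a refinement whose components in the blocks
$<r_a$ are idle and unused. The factors of rank $0$ can then be realized by idle variables in the
blocks $1,\dots,r_1$, and Lemma~\ref{lem:forget} completes the proof. For $t=0$ the lemma is trivial.

Let $k:=k_a$, and take the given formula in the form \eqref{eq:nf}, with $Q_1$ the quantifier of
block $r_a$. If $a<t$, the induction hypothesis expresses $\theta$ using components in the blocks
$\ge r_{a+1}$. All components added below lie in the blocks $r_a,\dots,r_{a+1}$, so they may be
regarded as quantified earlier, and the rules below mention only them. Hence we may treat $\theta$
as part of the matrix, as we may for $a=t$.

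Choose a path $r_a=i_1\to\dots\to i_n$ with $k$ runs, and let $i_l$ belong to run number
$\lambda_l$. In block $i_l$ choose a function that has an argument in block $e(i_l)$. Add to this
argument a tuple $\bar x_l$ of components, whose length is the arity of $G$. Add to the function a
tuple $T_l$ of components with arguments $\bar x_l$ only. The tuple $T_l$ stands for
$(G_1,\dots,G_{\lambda_l})$. For $l\ge2$, call $T_l$ \emph{faithful} if $T_{l-1}$ is an initial part
of $T_l$, as a tuple of functions. We also add the following idle variables:
\begin{itemize}
\item a flag $c_l$ and a point $\bar p_l$ in block $i_l+1$, for $2\le l\le n$;
\item the tuple $\bar z$ in block $i_n+1$;
\item tuples $\bar v_1,\dots,\bar v_q$ in block $e(i_n)-1$, chosen after $\bar z$, which is
possible since $e(i_n)\ge i_n+2$.
\end{itemize}
The matrix has three cases.
\begin{enumerate}
\item Suppose that $c_l\ne0$ for some $l$, and take the least such $l$. Then
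$\bar x_{l-1}=\bar p_l$ and $\bar x_l=\bar p_l$ are prescribed. The owner of $T_l$ wins iff
$T_{l-1}(\bar x_{l-1})$ is an initial part of $T_l(\bar x_l)$.
\item Otherwise, if $\bar x_n=\bar z_j$ and $T_n(\bar x_n)\ne\bar v_j$ for some $j$, then the owner
of the $\bar v_j$ loses.
\item Otherwise $\theta(\bar z,\bar v_1,\dots,\bar v_q)$ decides the game.
\end{enumerate}
The arc $i_{l-1}\to i_l$ gives $e(i_{l-1})\ge i_l+1$. So both $\bar x_{l-1}$ and $\bar x_l$ can be
chosen after $c_2,\dots,c_l$ and $\bar p_l$, and the prescriptions can be obeyed. The flag $c_l$
belongs to the opponent of the owner of $T_l$. If no earlier flag is raised, then this player can
win by raising $c_l$ when $T_l$ is not faithful, and loses by raising it when $T_l$ is faithful.
Thus we may assume that all $T_l$ are faithful and all flags are $0$. Then $G_j$ is chosen freely
at the first block of run $j$, whose quantifier is $Q_j$, and $T_n=G$. The tuple $\bar z$ belongs
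to $\overline Q_k$.

Finally, $\bar x_n$ is chosen after the $\bar v_j$ and by the other player. By case 2 we may
therefore assume that $\bar v_j=G(\bar z_j)$ for all $j$. What remains is the game of
\eqref{eq:nf}.
\end{proof}

\subsection{Classification of shapes}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every shape $\sigma$ there is a unique degree $\deg\sigma$ such that
$\cl\sigma=\D(\deg\sigma)$ over structures with two distinct constants. It is computable in
polynomial time, and every degree occurs. For shapes $\sigma$ and $\tau$ the following are
equivalent:
\begin{enumerate}[(i)]
\item every formula of shape $\sigma$ is equivalent to a formula of shape $\tau$;
\item every relation definable in $\N$ by a formula of shape $\sigma$ is definable by one of shape
$\tau$;
\item $\deg\sigma\preceq\deg\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
We proceed by induction on $\sigma$, noting that each $\D(d)$ is tame. Quantifier-free shapes have
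degree $0$. Connectives are handled by Lemma~\ref{lem:calc}(i) and (ii). For a prefix,
Lemmas~\ref{lem:normal}, \ref{lem:upper} and \ref{lem:lower} give
$\cl{P\sigma}=\Op(P^*)\cl\sigma$, and Lemma~\ref{lem:calc}(iii) applies to each factor. The normal
forms of the ordinals and the words have polynomial size, so the computation takes polynomial
time. Uniqueness and the equivalences follow from Proposition~\ref{prop:strict}.

To see that every degree occurs, consider for $k\ge1$ the normal prefix
\[
P_k:=\exists f_1(x)\,\forall f_2(x)\dots Qf_k(x)\;\overline Qy\;Qx .
\]
Its operator is $\E_0\E_k=\E_k$. Let $P_0:=\exists x$. Applying $P_k$ to a shape of degree $0$ or
$(\beta,010)$ gives the degree $(\omega^k,01)$ resp.\ $(\beta+\omega^k,01)$, and dual shapes have
dual degrees. For a fixed ordinal, conjunction with $10$ appends $0$ to a word ending in $1$, and
disjunction with $01$ appends $1$ to a word ending in $0$. This generates all words.
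\end{proof}

For instance, the two prefixes of Example~\ref{ex:two} define exactly $\Sigma_{\omega^2}$ and
$\Sigma_{\omega\cdot2}$ when applied to $\Box$. In $\N$ the first yields all $\Sigma^1_2$ sets,
and the second only the sets that are $\Sigma^1_1$ in the hyperjump of $\emptyset$.

\begin{corollary}\label{cor:logics}
Over structures with two distinct constants the following hold.
\begin{enumerate}[(i)]
\item The classes $\cl{P\Box}$ are exactly $\Sigma_{\omega^k\cdot m}$ and $\Pi_{\omega^k\cdot m}$,
for $k\ge0$ and $m\ge1$.
\item The extension of first-order logic by any set of prefixes and their widenings is either
second-order logic or one of the logics $L_k:=\bigcup_{\alpha<\omega^{k+1}}\Sigma_\alpha$. These
form a strict chain.
\item The shapes built from ordinary prefixes and their duals have exactly the degrees with
ordinal below $\omega^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
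(i) By Lemma~\ref{lem:calc}(iii), an operator leaves $\Sigma_{\omega^k\cdot m}$ or
$\Pi_{\omega^k\cdot m}$ unchanged, or increases $m$ by one, or produces the ordinal $\omega^{k'}$
for some $k'>k$. All these classes arise from concatenations of $P_k$ and $\overline{P_k}$ with
disjoint symbols.

(ii) Operators of rank at most $k$ keep the ordinal below $\omega^{k+1}$. A prefix with a factor
of rank $k$ can simulate $\E_k$ or $\A_k$, and thus generates all of $L_k$. If the ranks are
unbounded, every $\Sigma^1_k$ is obtained.

(iii) Normalization neither creates functions nor changes quantifiers, so ordinary prefixes have
only factors of rank at most $1$. The prefix $H$ normalizes to
$\exists f(x)\forall y\exists g\forall x$, whose operator is $\E_0\E_1=\E_1$. So $H$ can replace
$P_1$ in the construction above.
\end{proof}

The requirement that each function has a single argument tuple cannot be dropped from
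Theorem~\ref{thm:main}, unless $\PT=\NP$.

\begin{proposition}\label{prop:repeat}
If $\PT\ne\NP$, then the formulae
$\exists\bar f\,\forall\bar x\,\exists\bar y\;\chi(\bar x,\bar y,\bar f(\bar x,\bar y),\bar f(\bar y,\bar x))$
with $\chi\in\QF$ do not form one of the classes $\D(d)$.
\end{proposition}
\begin{proof}
The values of $\bar f$ at $(\bar a,\bar b)$ and $(\bar b,\bar a)$ matter only for $\bar x=\bar a$
and $\bar x=\bar b$. For each unordered pair, either one choice of these values is best, or the
choice is between providing a witness for $\bar a$ and providing one for $\bar b$. On finite
structures truth thus reduces to bipartite matching and is in $\PT$. Hence the class contains
neither $\Sigma_\omega$ nor $\Pi_\omega$. If it were some $\D(d)$, all its members would be
first-order. But for $\chi:=E(x,y)\wedge f(x,y)=1\wedge f(y,x)=0$, the formula says of a finite
undirected graph that each component contains a cycle. This is not first-order by Hanf locality:
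compare two long paths with a triangle at one end of each to two long paths of which one has
triangles at both ends.
\end{proof}

\section{Quantified propositional formulae}\label{sec:bool}

For a shape $\sigma$, let $\TRUE(\sigma)$ be the following problem. The input is a sentence
obtained from $\sigma$ by widening its prefixes and putting propositional formulae at the leaves.
The question is whether it is true over the domain $\{0,1\}$. The shapes $P\Box$ include every
fixed dependency pattern of $\ADQBF$, with arbitrarily many variables for each symbol of the
pattern.

We apply the notation $\D_s$ also to complexity classes, where it yields the levels of the Boolean
hierarchy. Our lower bounds use the following theorem of Fagin and Stockmeyer.

\begin{proposition}[\cite{Fagin,Stockmeyer}]\label{prop:fs}
For $k\ge1$, a set of binary strings, viewed as ordered structures with one unary relation, is in
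$\SP{k}$ iff it is defined by a $\Sigma^1_k$ sentence.
\end{proposition}

Up to reductions, the whole interval between $\omega^k$ and $\omega^{k+1}$ collapses over the
Boolean domain. The reason is the census method, which Hemachandra \cite{Hemachandra} used to
collapse the strong exponential hierarchy. See Gottlob \cite{Gottlob} for the corresponding
collapse of Henkin logic, and Malizia \cite{Malizia} for the classes $\PT^{\SE{k}}$.

\begin{theorem}\label{thm:bool}
Let $\deg\sigma=(\alpha,s)$ and $k\ge1$. Then $\TRUE(\sigma)$ is complete for
\begin{enumerate}[(i)]
\item $\D_s(\SP{k})$ if $\alpha=k$;
\item $\D_s(\SE{k})$ if $\alpha=\omega^k$;
\item $\PT^{\SE{k}}$ if $\omega^k<\alpha<\omega^{k+1}$.
\end{enumerate}
Membership in $\PT^{\SE{k}}$ also holds if the shape is part of the input, provided that its
ordinal is below $\omega^{k+1}$.
\end{theorem}
\begin{proof}
We start with the last claim. By Lemma~\ref{lem:calc}, all factors of all prefixes in the input
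$\phi$ have rank at most $k$. Normalize the prefixes. Consider the subformulae at the nodes of the
shape, together with the formulae $\Psi_{r_a}$ from Lemma~\ref{lem:upper}. Listed from the inside
out, they define polynomially many sets $R_1,\dots,R_m$ of Boolean tuples of polynomial length.
The nullary relation $R_m$ is the truth value of $\phi$. The plans of Lemma~\ref{lem:upper} have
exponential size. Hence, for $Y_j$ equal to $R_j$ or to its complement, as determined by the
syntax, membership in $Y_j$ has a $\SE{k}$ test that uses the tables of $Y_1,\dots,Y_{j-1}$.

Consider the following query on $\phi$ and binary numbers $c_1,\dots,c_i$. Are there sets
$Z_1,\dots,Z_i$ with $|Z_j|=c_j$, such that each element of $Z_j$ passes the $j$th test when it is
run on $Z_1,\dots,Z_{j-1}$? This problem is in $\SE{k}$, since exponentially many tests can be run
in parallel, block by block. If $c_j=|Y_j|$ for all $j<i$, then $Z_j=Y_j$ for $j<i$ by induction.
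In that case the answer is positive iff $c_i\le|Y_i|$. So binary search determines
$|Y_1|,\dots,|Y_m|$ in turn, and $|Y_m|$ decides $\phi$.

For the remaining claims fix $\sigma$. A \emph{succinct structure} has domain $\{0,1\}^n$,
constants $0^n$ and $1^n$, and relations given by propositional formulae. Evaluating a fixed
sentence of shape $\sigma$ in succinct structures reduces to $\TRUE(\sigma)$, by replacing each
component with $n$ bits. Conversely, an instance of $\TRUE(\sigma)$ can be padded so that all
symbols have the same width $n$, with the new bits of variables prescribed to be $0$. It then
asks for the value, in a succinct structure, of the fixed sentence of shape $\sigma$ that has a
new relation symbol at each leaf. By Theorem~\ref{thm:main} it therefore suffices to consider the
evaluation of fixed sentences of $\D(\alpha,s)$ in succinct structures.

The upper bounds in (i) and (ii) follow by guessing elements resp.\ function tables. For the lower
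bounds, note that each problem in $\SP{k}$ reduces to the evaluation of a $\Sigma_k$ sentence, by
the completeness of quantified Boolean formulae with $k$ blocks \cite{Stockmeyer}. Next let
$L\in\SE{k}$ be a set of pairs $(w,a)$, where the length of $a$ is a fixed polynomial in $|w|$.
For every sufficiently large polynomial $n=n(|w|)$, padding the pairs to length $2^n$ turns $L$
into a problem in $\SP{k}$. Let $I(a,p)$ say that bit $p$ of the padded pair $(w,a)$ is $1$, where
$a$ is read off the first bits of an element of $\{0,1\}^n$. Propositional formulae for $I$ and
for the order of $\{0,1\}^n$ can be computed from $w$ in polynomial time. By
Proposition~\ref{prop:fs}, a fixed $\Sigma^1_k$ formula $\phi_L(a)$ expresses $(w,a)\in L$ in this
succinct structure. Taking $a$ empty and combining several such sentences, over disjoint
vocabularies and with a common $n$, gives hardness in (ii). Hardness in (i) follows in the same
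way.

For (iii), let $M$ be a polynomial time machine with an oracle in $\SE{k}$. Let $L$ contain the
pairs $(w,a)$ such that $M$ accepts $w$ when given the sequence $a$ of answers, and all queries
answered positively belong to the oracle. Let $L'$ contain the pairs for which some query answered
negatively belongs to the oracle. Both sets are in $\SE{k}$, and $M$ accepts $w$ iff
$\exists a\,(\phi_L(a)\wedge\neg\phi_{L'}(a))$ holds. This sentence is in $\Sigma_{\omega^k+1}$.
Since $\D(\alpha,s)$ contains $\Sigma_{\omega^k+1}$ or $\Pi_{\omega^k+1}$, and $\PT^{\SE{k}}$ is
closed under complement, hardness follows.
\end{proof}

\section{Summary}

We classified the shapes of first-order logic with alternating Henkin quantifiers, over structures
with two distinct constants. Each prefix factors into operators whose ranks are read off
alternating paths (Lemmas~\ref{lem:upper} and \ref{lem:lower}), and these operators compose by
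ordinal addition (Lemma~\ref{lem:calc}). The shapes therefore form a strict hierarchy of length
$\omega^\omega$ (Theorem~\ref{thm:main}). The position of a shape determines both what it defines
in arithmetic and its complexity over the Boolean domain (Theorem~\ref{thm:bool}).
Figure~\ref{fig:summary} lists some examples.

Throughout, each function was applied to one tuple of variables. Unless $\PT=\NP$, a second tuple
leads out of the hierarchy (Proposition~\ref{prop:repeat}). We leave open whether new classes
arise when the value of one function may be an argument of another, as in the signalling prefixes
of independence-friendly logic.

\begin{figure}[ht]
\centering
\begin{tabular}{llll}
\toprule
Shape & Ordinal & Definable in $\N$ & Boolean truth problem\\
\midrule
$\exists x_1\forall x_2\dots Qx_k\,\Box$ & $k$ & $\Sigma^0_k$ & $\SP{k}$\\
$H\Box$ & $\omega$ & $\Sigma^1_1$ & $\NEXP$\\
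$\exists x\,(H\Box\wedge\overline H\Box)$ & $\omega+1$ & $\Sigma^0_1(J_\omega)$ & $\PT^{\NEXP}$\\
$H\overline H\Box$ & $\omega\cdot2$ & $\Sigma^1_1(J_\omega)$ & $\PT^{\NEXP}$\\
$P_2\Box$ & $\omega^2$ & $\Sigma^1_2$ & $\SE{2}$\\
$H(P_2\Box\wedge\overline{P_2}\Box)$ & $\omega^2+\omega$ & $\Sigma^1_1(J_{\omega^2})$ & $\PT^{\SE{2}}$\\
\bottomrule
\end{tabular}
\caption{Some shapes and their positions in the hierarchy\label{fig:summary}}
\end{figure}

\end{document}
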